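# Sensitivity of a tonically firing neuron to one displaced spike: an $m\log m$ law for STDP

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare two copies of a threshold neuron whose $m$ synapses obey Spike Timing Dependent Plasticity (STDP). The copies receive the same Poisson input and differ by a random displacement of one output spike, of size between $e^{-m}$ and $1/m$. We assume that the neuron fires tonically, that the STDP windows of successive output spikes do not overlap, and that input amplitudes have a bounded density. For the classical window, which is monotone on each side of a jump at zero, we prove that spike times and weights separate by an amount of order one. As $m\to\infty$, the number of spikes this takes is asymptotically exponential, with mean an explicit multiple of $m\log m$. Until then, the logarithm of the distance between the weight vectors is asymptotically uniformly distributed. The result holds at every fixed learning rate, for the additive rule with its ceiling and floor and for the multiplicative and mixed rules. If the window is instead Lipschitz across zero, a displacement of size $e^{-m}$ remains exponentially small for $m^{1.4}$ spikes.

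## 1. Introduction

Under STDP, an input spike that arrives just before an output spike strengthens its synapse, and one that arrives just after weakens it [3, 14]. The weights in turn set the next spike time, so a timing error can feed on itself. Sengupta, Gurumoorthy and Banerjee [13], building on [2], observed this in a simulation of the additive rule. They showed that the linearized dynamics is a product of non-negative matrices, and argued that perturbations grow when no weight meets its ceiling or floor. Simulations of a random matrix surrogate suggested that frequent ceiling and floor events restore stability. They left open the multiplicative and mixed rules, and the criterion that decides sensitivity. We take up the question behind these problems: *does one small timing error really lead to different learned weights, how long does that take, and which feature of the rule is responsible?*

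A linearization cannot settle this. It omits the reversals of spike order, which turn out to cancel the linear growth on average. Moreover, a random system can synchronize in spite of a positive Lyapunov exponent [12]. The stochastic theory of STDP, from equilibrium distributions [11, 17] to averaging principles [10], mean-field limits [7] and diffusion approximations [15], describes the law of one copy. Lyapunov spectra have been computed for plastic networks of rate units [4]. We know of no earlier theorem on the separation of two copies of a neuron with STDP. We answer the question for the full nonlinear dynamics of a tonically firing neuron with many synapses and non-overlapping windows.

### 1.1. The two-copy experiment

**The neuron.** The synapses receive independent Poisson trains $N_1,\dots,N_m$ of rate $\nu$. An input spike $(s,q)$ has a time $s$ and an amplitude $q$. The amplitudes are independent marks with a bounded density, compactly supported in $(0,\infty)$. Their spread may be arbitrarily small.

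The post-synaptic potential $P\ge0$ is a nonzero $C^2$ function supported in $[\tau_0,\tau]$, with delay $\tau_0>0$. For a train $\xi$, let $\xi-u$ be the train with all times reduced by $u$. For weights $w\in[0,1]^m$ put
$$S(\xi)=\sum_{(s,q)\in\xi}qP(-s),\qquad S_i(u)=S(N_i-u),\qquad I_w(u)=\frac1m\sum_i w_iS_i(u),\qquad b=\mathbb E S_i(0).$$
The most recent output spike adds an after-hyperpolarizing potential $P_0\in C^3$ with $P_0'>0$. The threshold is $\Upsilon$ and the refractory period is $r$.

**The rule.** Let $K_\pm\geq0$ be nonzero Lipschitz functions on $[0,\infty)$ that vanish on $[\tau,\infty)$, and let $\alpha_\pm\in[0,1]$. An output spike at time $t$ changes a weight by
$$w\mapsto\min\Big\{1,\;w+(1-\alpha_+w)\sum_{s\le t}K_+(t-s)\Big\},$$
where $s$ runs over the inputs of that synapse. Each of its later inputs $s>t$ then changes the weight by
$$w\mapsto\max\{0,\;w-(1-\alpha_-+\alpha_-w)K_-(s-t)\}.$$
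The additive rule is $\alpha_\pm=0$, the multiplicative rule is $\alpha_\pm=1$, and the other choices are mixed rules. We consider two classes of windows.

- A *jump window* has $K_\pm'\le-c_0<0$ almost everywhere on $(0,\tau)$. An example is the truncated exponential $A_\pm(e^{-x/\tau_\pm}-e^{-\tau/\tau_\pm})_+$.
- A *continuous window* has $K_+(0)=K_-(0)=0$.

Let $F(w,\xi)$ be the weight that results from $w$ when there is an output spike at time $0$ and the input is $\xi$. We assume

**(H1)** $r>2\tau$, so that successive windows do not overlap.

If $w_k$ is the weight vector after all updates due to the output spike $t_k$, the dynamics is
$$t_{k+1}=\inf\{u\ge t_k+r:\ I_{w_k}(u)+P_0(u-t_k)\ge\Upsilon\},\qquad w_{k+1,i}=F(w_{k,i},N_i-t_{k+1}).$$
For a Poisson train $\xi$, the kernel $Q\phi(w)=\mathbb E\phi(F(w,\xi))$ has a unique invariant law $\pi$ (Section 2.1). Let $\mu_*$ be its mean. Our second assumption is tonic firing:

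**(H2)** $b\mu_*+P_0(T_*)=\Upsilon$ for some $T_*>r$.

Since $\pi$ does not depend on $\Upsilon$, every rule satisfies (H2) on an open interval of thresholds. Put $\kappa=1/P_0'(T_*)$. All these data stay fixed as $m\to\infty$.

**The perturbation.** Both copies start from the same weights, sampled independently from $\pi$. The reference copy fires at $t_0=0$. The perturbed copy fires at $\tilde t_0=-\theta_0$, where $\theta_0$ is uniform on $[-\varepsilon,\varepsilon]$. The initial weights, $\theta_0$ and the input are independent. The copies share all input times and amplitudes, and nothing is perturbed again. Define
$$\theta_k=t_k-\tilde t_k,\qquad d_k=\frac1m\sum_i|\tilde w_{k,i}-w_{k,i}|,\qquad \mathcal T=\min\{k:|\theta_k|\ge\Theta\}.$$
*Cycle $k$* consists of the $k$th output spikes and their updates. An *inversion* in cycle $k$ is an input spike between $t_k$ and $\tilde t_k$. It potentiates one copy and depresses the other.

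### 1.2. Brief exposition of the results

The constant in the main theorem measures the effect of one inversion. Take $x\sim\pi$ and independent Poisson trains $\xi^0,\xi^1,\dots$. Let $x^0$ and $y^0$ be the values of $F(x,\xi^0)$ when an extra input is placed immediately before, respectively after, time $0$. Put $x^j=F(x^{j-1},\xi^j)$, $y^j=F(y^{j-1},\xi^j)$ and
$$R=\kappa\sum_{j\ge1}(y^{j-1}-x^{j-1})S(\xi^j),\qquad \sigma^2=\nu\,\mathbb ER^2 .$$

**Theorem 1.** *Assume (H1), (H2) and a jump window. Then $0<\sigma^2<\infty$, and there are constants $\Theta_*,\Lambda,c>0$ with the following property. Fix $\Theta\in(0,\Theta_*]$, let $e^{-m}\le\varepsilon\le1/m$, and let $m\to\infty$.*

*(a) $\mathcal T/(m\log m)$ converges in distribution to an exponential variable of mean $2\Theta/\sigma^2$, and $\mathbb P(d_{\mathcal T}\ge c\Theta)\to1$.*

*(b) For $0\le a<a'\le1$, the fraction of cycles $k<\mathcal T$ with $m^{-a'}\le d_k\le m^{-a}$ converges in probability to $a'-a$.*

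*(c) With probability tending to one, $|\theta_k|\ge e^{\Lambda k}|\theta_0|$ up to the first cycle that contains an inversion.*

**Theorem 2.** *Assume (H1), (H2) and a continuous window. Fix a sufficiently small $\Theta>0$ and let $\varepsilon\le1/m$. With probability tending to one, for all $k\le\min(\mathcal T,m^2)$,*
$$|\theta_k|\le\varepsilon\exp\big(k\,m^{-1/2}\log^{13}m\big),\qquad d_k\le|\theta_k|\log^6m .$$
*In particular, if $\varepsilon=e^{-m}$, then $|\theta_k|+d_k\le e^{-m/2}$ for all $k\le m^{1.4}$.*

For these two classes of windows, sensitivity on the time scale $m\log m$ is therefore decided by the jump at zero. The weight dependence, the learning rate and the frequency of ceiling and floor events affect only the constants.

The idea of the proof is as follows. While $|\theta_k|\ll1/m$, inversions are rare and the positivity found in [13] gives exponential growth. When $|\theta_k|\gg1/m$, a cycle has about $\nu m|\theta_k|$ inversions. Poisson input is shift invariant, so they cancel the growth on average and leave only their fluctuations. Thus $m\theta_k$ resembles the critical Feller diffusion, a martingale with variance $\sigma^2|x|$ per step. That diffusion is absorbed at zero, whereas the neuron is pushed away from zero by the linear instability. Much of the work lies in proving this repulsion for perturbations of mixed sign.

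Several ingredients have classical counterparts. Common noise synchronizes smooth oscillators [16], with intermittent bursts when the copies are slightly mismatched [9]. Two-point motions with non-smooth covariance were studied by Harris [6]. We also use contraction of iterated random functions [5], the change of variables behind Rice's formula [1], perturbed test functions [8], and the counting of itineraries familiar from expanding maps.

## 2. Phase space dynamics

Write $\ell=\log^3m$. Constants $c,C$ depend only on the fixed data. A quantity is *negligible* if it is $O(m^{-K})$ for every $K$. An event holds *overwhelmingly* if its complement has negligible probability, uniformly over the states under consideration.

We follow the pair for at most $\min(\mathcal T,m^2)$ cycles. If an overwhelming one-step estimate fails, we stop the pair at its preceding state. This changes probabilities, and expectations of variables with polynomially bounded moments, by negligible amounts, which we omit.

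We take $\Theta_*<\frac12\min\{\tau_0,\,r-2\tau,\,T_*-r\}$. Let $\mathcal F_k$ be the history up to $\max(t_k,\tilde t_k)+\tau$. If $|\theta_k|\le\Theta_*$, the next step of both copies uses only input independent of $\mathcal F_k$. In one-step calculations we extend this fresh input to the whole line by an independent Poisson past. We also drop the index $k$ and mark the next state by a prime.

Let $|\xi|$ be one plus the number of points of $\xi$ in $[-2\tau,2\tau]$. Poisson tail bounds give the following facts overwhelmingly, throughout $[-m^3,m^3]$.

- $|N_i-u|\le\log^2m$ for all $i$, and $\sum_i|N_i-u|\le Cm$.
- The pooled input has at most $\log^2m$ spikes in each interval of length $m^{-2}$.
- It has at least one spike in each interval of length $\ell/m$, and at most $\ell^6$ in each interval of length $\ell^5/m$.

### 2.1. Ceiling, floor and inversion events

**Lemma 1.**

*(i) $F(\cdot,\xi)$ is nondecreasing and $\lambda(\xi)$-Lipschitz. Here $\lambda(\xi)\in\{\frac12,1\}$ depends only on the points in $(0,\tau)$, and $\rho:=\mathbb E\lambda(\xi)<1$.*

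*(ii) Let $-\tau\le\theta<\vartheta\le\tau$. If no point changes side of the origin between $\xi+\theta$ and $\xi+\vartheta$, then $|F(w,\xi+\vartheta)-F(w,\xi+\theta)|\le C|\xi|(\vartheta-\theta)$. For a jump window this difference is non-negative. For a continuous window the bound holds without the condition on sides.*

*(iii) For a jump window there is $\gamma>0$ with the following property. Suppose that the two weights at a synapse differ by at most $\gamma$, the output spikes differ by at most $\tau/2$, and the only input of that synapse within either window is an inversion. Then the two weights move in opposite directions, by a total of at least $2\gamma$.*

We call the event in (iii) a *clean inversion*. It leaves a weight difference of at least $\gamma$.

*Proof.* Each update is either constant in $w$ or a clipped affine map with slope in $[0,1]$. Choose a subinterval of $(0,\tau)$ on which $K_-\ge c$. Sufficiently many inputs there send every weight to $0$ if $\alpha_-<1$, and contract by a factor $\frac12$ if $\alpha_-=1$. This proves (i).

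Each update is also monotone and $1$-Lipschitz in the values of $K_\pm$. For a jump window, delaying the inputs increases potentiation and decreases depression. For a continuous window, a point has no effect at the moment it changes side. This proves (ii).

For (iii), let $4\gamma=\min\{1,K_+(\tau/2),K_-(\tau/2)\}$. The potentiated weight $x$ rises by at least $4\gamma(1-x)$ and the depressed weight $y$ falls by at least $4\gamma y$. The total is at least $4\gamma(1-\gamma)\ge2\gamma$. ∎

By (i), $Q$ contracts the Wasserstein distance $\mathcal W_1$ by the factor $\rho$. Hence $\pi$ exists and is unique. Also $\mu_*>0$, because potentiation without depression has positive probability.

For a jump window, the contraction gives $\sigma^2<\infty$. All terms of $R$ are non-positive and the first is nonzero with positive probability, so $\sigma^2>0$. Finally, for either class of windows, (i) and (ii) give
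$$\mathbb E|F(x,\xi)-F(y,\xi+\theta)|\le\rho|x-y|+C|\theta|. \tag{1}$$

### 2.2. Birth of input spikes

The output times depend on the input, so we need estimates that are uniform in them.

**Lemma 2.** *Fix $x,y\in[0,1]^m$ and $a\in[-1,1]^m$. Put $\hat x_i=F(x_i,N_i-u)$, $\hat y_i=F(y_i,N_i-v)$ and*
$$\Omega=\ell\Big(1+\sum_i|x_i-y_i|+m|u-v|\Big)^{1/2}.$$
*Overwhelmingly, the following hold for all $u,v\in[-m^3,m^3]$ with $|u-v|\le\tau$. Means are taken at fixed $u,v$.*

*(i) $\sum a_i(S_i(u)-b)$ and $\sum a_iS_i'(u)$ are at most $\ell(1+\sum a_i^2)^{1/2}$ in absolute value.*

*(ii) For a prescribed $1$-Lipschitz $\Phi$ vanishing on the diagonal, $\sum\Phi(\hat x_i,\hat y_i)$ is within $\Omega$ of its mean.*

*(iii) Simultaneously for all $1$-Lipschitz $\phi$, the sum $\sum(\phi(\hat y_i)-\phi(\hat x_i))$ is within $\Omega$ of its mean, and $\sum\phi(\hat x_i)$ is within $\ell\sqrt m$ of its mean.*

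*(iv) Prescribe a pattern of spike counts in boundedly many intervals whose endpoints have fixed offsets from $u$ or $v$. If it has probability $p$, then at least $mp/4-\ell$ members of a prescribed set of $m/2$ or more synapses show it.*

*Proof.* First fix $u,v$. Parts (i), (ii) and (iv) follow from Bernstein's inequality, with $C\log^2m$ in place of $\ell$. In (i) we use its version for Poisson integrals with bounded jumps. In (ii) the variance is bounded by (1).

For (iii), write the first sum as
$$\int_0^1\phi'(z)\sum_i\big(1_{\{\hat x_i\le z\}}-1_{\{\hat y_i\le z\}}\big)\,dz.$$
For each $z$, the inner sum is overwhelmingly within $(1+p(z))^{1/2}\log^2m$ of its mean, where $p(z)$ is the expected number of nonzero terms. By Fubini's theorem and Markov's inequality, the exceptional $z$ overwhelmingly have measure at most $1/m$. Since $\int p=\sum\mathbb E|\hat x_i-\hat y_i|$, Jensen's inequality and (1) give the claim. The second sum is treated in the same way.

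Now take a union bound over a grid of mesh $m^{-2}$ in $(u,v)$. By Lemma 1(ii) and the Poisson facts above, rounding to the grid changes each sum and each mean by $O(\log^2m)$. ∎

### 2.3. Birth of an output spike

Let $L_w$ be the empirical law of the coordinates of $w$. Define
$$Y=m\theta,\qquad Z=|Y|+\ell^3,\qquad\delta_i=\tilde w_i-w_i,\qquad D=\sum|\delta_i|,$$
$$W=m\,\mathcal W_1(L_w,L_{\tilde w}),\qquad e(w)=\mathcal W_1(L_w,\pi).$$
Lemma 2(iii) gives $e(w')\le\rho e(w)+\ell/\sqrt m$ when the next spike comes within a bounded time. If $e(w)\le C_0\ell/\sqrt m$, Lemma 2(i) gives, overwhelmingly,
$$|I_w(u)-b\mu_*|+|I_w'(u)|\le C\ell/\sqrt m\qquad(t+r\le u\le t+2T_*), \tag{2}$$
and hence $t'-t=T_*+O(\ell/\sqrt m)$. So the bound on $e$ persists in both copies when $C_0=1/(1-\rho)$. It holds initially by the argument of Lemma 2(iii).

Let $G(x)=P_0^{-1}(\Upsilon-x)$ near $b\mu_*$, extended to a $C^3$ function on $\mathbb R$ with compactly supported derivative. Then $G'(b\mu_*)=-\kappa$, and the threshold equation reads
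$$\Gamma_w(t')=t,\qquad\text{where }\ \Gamma_w(u)=u-G(I_w(u)).$$
Subtract the equations of the two copies and use (2) and the mean value theorem. This gives
$$Y'-Y=\big(\kappa+O(\ell/\sqrt m)\big)\sum_i\delta_iS_i(t')+O(\ell|Y|/\sqrt m). \tag{3}$$

**Lemma 3.** *For a jump window and small enough $\Theta_*$, there are constants such that the bounds*
$$c_1|Y|-\ell\le D\le C_1Z,\qquad W\le C_2\ell\sqrt Z$$
*hold initially and are preserved by each step, overwhelmingly. Moreover $|Y'-Y|\le C\ell\sqrt Z$, and so $|\sqrt{Z'}-\sqrt Z|\le C\ell$.*

*Proof.* By Lemma 2(i), $|\sum\delta_iS_i(t')|\le bW+\ell\sqrt{1+D}$. Thus (3) gives $|Y'-Y|\le C\ell\sqrt Z=o(Z)$. Lemma 2 and (1) give
$$D'\le\rho D+C|Y'|+\Omega,\qquad W'\le\rho W+\Omega,\qquad\Omega=\ell\sqrt{1+D+|Y'|}.$$
The upper bounds persist if we choose first $C_1$ and then $C_2$ large.

Now reduce $\Theta_*$ so that $C_1\Theta_*<\gamma/2$. At least $m/2$ synapses then have $|\delta_i|\le\gamma$. By Lemma 2(iv) there are at least $c|Y'|-\ell$ clean inversions, which gives the lower bound. The same estimates, started from equal weights, cover cycle $0$. ∎

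The next lemma, valid for either class of windows, describes the input as seen from an output spike.

**Lemma 4.** *Let $e(w)\le C_0\ell/\sqrt m$ and $N=(N_1,\dots,N_m)$. For every functional $\Xi$ bounded by a power of $m$, up to a negligible error,*
$$\mathbb E\,\Xi(N-t')=\mathbb E[\Xi(N)J],\qquad J=1-G'(I_w(0))I_w'(0).$$
*Moreover $\|J-1\|_2\le C/\sqrt m$, and overwhelmingly $J=1+O(\ell/\sqrt m)$.*

*Proof.* By stationarity the left side does not depend on the preceding spike time $t$, so we may average over $t\in[0,1]$. Overwhelmingly $\Gamma_w'>0$ on the bounded interval that contains all solutions of $\Gamma_w(u)\in[0,1]$. Substituting $t=\Gamma_w(u)$ gives
$$\int\mathbb E\big[\Xi(N-u)1_{\{0\le\Gamma_w(u)\le1\}}\Gamma_w'(u)\big]du=\mathbb E\Big[\Xi(N)J\int1_{\{0\le u-G(I_w(0))\le1\}}du\Big].$$
The last integral equals one. The bounds on $J$ hold because $I_w'(0)$ is an average of independent centered Poisson integrals. ∎

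## 3. Sensitivity analysis

In Sections 3.1–3.4 the window is a jump window.

### 3.1. The underlying martingale

Put $\phi_n=Q^n(\mathrm{id}-\mu_*)$. This function is nondecreasing, $\rho^n$-Lipschitz and of $\pi$-mean zero. Define
$$g=\kappa b\sum_{n\ge0}\phi_n,\qquad h(x,y)=g(y)-g(x),\qquad X=Y+\sum_ih(w_i,\tilde w_i).$$
Then $g-Qg=\kappa b(\mathrm{id}-\mu_*)$, and $g$ is Lipschitz with slope at least $\kappa b$. The variable $X$ is the present lag plus the lag that the weight differences are expected to add later.

By Lemma 3, every $x$ between $X_k$ and $X_{k+1}$ satisfies
$$|x-Y_k|\le C\ell\sqrt{Z_k},\qquad cZ_k/\ell^3\le1+|x|\le CZ_k. \tag{4}$$
We also need a small quadratic correction. With $\beta=b^2G''(b\mu_*)/2$, let
$$U(w)=\frac\beta m\sum_{n\ge0}\Big(\sum_i\phi_n(w_i)\Big)^2,\qquad A=U(w)-U(\tilde w).$$
We have $|U(w)|\le C\ell^2$ and $|A|\le CW(e(w)+e(\tilde w))\le C\ell^2\sqrt{Z/m}$.

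**Lemma 5.** $\mathbb E[X'+A'-X-A\mid\mathcal F_k]=O(\ell^3/\sqrt m)$.

*Proof.* Consider one copy. Let $\mu$ be the mean of $w$ and $I=I_w(0)$. Below, "const" does not depend on $w$, and $\simeq$ means equality up to $O(\ell^3/\sqrt m)$. For every fixed Lipschitz function, its average over the $w_i$ is $\simeq\mathrm{const}$.

By Lemma 4, $\mathbb E[t'-t]=\mathbb E[G(I)J]$. This equals $\mathbb EG(I)$, because the derivative of the stationary process $G(I_w(u))^2$ has mean zero. We have $m\operatorname{Var}I=\operatorname{Var}(S)\,m^{-1}\sum w_i^2$, so Taylor's formula gives
$$m\,\mathbb E[t'-t]\simeq\mathrm{const}-\kappa bm(\mu-\mu_*)+\beta m(\mu-\mu_*)^2 .$$

Next, Lemma 4 gives $\mathbb Eg(w_i')=Qg(w_i)-\mathbb E[g(F(w_i,N_i))G'(I)I_w'(0)]$. Condition on $N_i$. The contribution of the other synapses to $G'(I)I_w'(0)$ is the derivative at $u=0$ of the stationary process
$$G\Big(\frac{w_iS_i(0)}m+\frac1m\sum_{j\ne i}w_jS_j(u)\Big),$$
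and so has mean zero. Therefore
$$\begin{aligned}\mathbb E\sum_ig(w_i')&\simeq\sum_iQg(w_i)+\frac\kappa m\sum_iw_i\,\mathbb E[g(F(w_i,N_i))S_i'(0)]\\&\simeq\sum_ig(w_i)-\kappa bm(\mu-\mu_*)+\mathrm{const}.\end{aligned}$$

In $\mathbb EU(w')$, replacing $J$ by $1$ costs $O(\ell^2/\sqrt m)$ by the Cauchy–Schwarz inequality. The synapses are then independent. The function $\sum_n(Q(\phi_n^2)-\phi_{n+1}^2)$ is Lipschitz, so
$$\mathbb EU(w')\simeq\frac\beta m\sum_{n\geq0}\Big(\sum_i\phi_{n+1}(w_i)\Big)^2+\mathrm{const}=U(w)-\beta m(\mu-\mu_*)^2+\mathrm{const}.$$
Thus $mt-\sum g(w_i)+U(w)$ has expected increment $\simeq\mathrm{const}$. Subtract the same identity for the other copy. ∎

Let $f$ be even, with $f(0)=0$, $f'$ Lipschitz and $|f''(x)|\le1/(1+|x|)$. Put
$$B_k(f)=\mathbb E\big[f(X_{k+1})-f(X_k)-f'(X_k)(X_{k+1}-X_k)\mid\mathcal F_k\big].$$
By (4), $|(f'(X_{k+1})-f'(X_k))A_{k+1}|\le C\ell^6/\sqrt m$. Also $|f'(X_k)|\le C\log m$. Lemma 5 and summation by parts in $A$ now give
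$$f(X_n)=\sum_{k<n}B_k(f)+\mathcal M_n+O\big(\ell^7(1+n/\sqrt m)\big). \tag{5}$$
Here $\mathcal M$ is the martingale whose increments are $f'(X_k)$ times the centered increments of $X+A$. They are at most $C\ell\sqrt{Z_k}\,|f'(X_k)|$. We write simply $B_k$ when $f''(x)=1/(1+|x|)$.

### 3.2. Characterizing the fluctuations

**Lemma 6.** *Fix $\eta>0$. Overwhelmingly, $B_k=\sigma^2/2+o(1)$ uniformly over the cycles with $m^\eta\le Z_k\le m^{1-\eta}$.*

*Proof.* By (4) it suffices to show that $\mathbb E[(X'-X)^2\mid\mathcal F_k]=(\sigma^2+o(1))|Y|$. Define
$$\zeta(x,y,\theta;\xi)=\kappa(y-x)S(\xi)+h\big(F(x,\xi),F(y,\xi+\theta)\big)-h(x,y).$$
For Poisson $\xi$ this has mean zero, by shift invariance and the equation for $g$.

Put $\xi_i=N_i-t'$, so that $w_i'=F(w_i,\xi_i)$ and $\tilde w_i'=F(\tilde w_i,\xi_i+\theta')$. Apply Lemma 2(iii) with both vectors equal to $\tilde w$. It shows that replacing $\theta'$ by $\theta$ changes $\sum g(\tilde w_i')$ by at most $C\ell\sqrt{1+|Y'-Y|}=o(\sqrt Z)$. With (3), this gives
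$$X'-X=\sum_i\zeta(w_i,\tilde w_i,\theta;\xi_i)+o(\sqrt Z).$$
By Lemma 4, the second moment of this sum is
$$(1+o(1))\sum_i\mathbb E\,\zeta(w_i,\tilde w_i,\theta;\xi)^2, \tag{6}$$
with $\xi$ Poisson.

To evaluate (6), call $\Phi$ *quadratic* if it is symmetric, vanishes on the diagonal, and satisfies
$$|\Phi(x,y)-\Phi(\bar x,\bar y)|\le\|\Phi\|\,(|x-y|+|\bar x-\bar y|)(|x-\bar x|+|y-\bar y|)$$
for a least constant $\|\Phi\|<\infty$. Both $h^2$ and $V(x,y)=\mathbb E\zeta(x,y,0;\xi)^2$ are quadratic. Put
$$Q_\theta\Phi(x,y)=\mathbb E\Phi\big(F(x,\xi),F(y,\xi+\theta)\big),\qquad \mathcal J\Phi(x)=\mathbb E[\Phi(x^0,y^0)\mid x],$$
with $x^0,y^0$ as in Section 1.2. By Lemma 1(i), $\|Q_0\Phi\|\le\rho\|\Phi\|$ and $\mathcal J\Phi$ is $C\|\Phi\|$-Lipschitz. We claim that
$$\begin{aligned}Q_\theta\Phi(x,y)&=Q_0\Phi(x,y)+\nu|\theta|\mathcal J\Phi(x)+O\big(\|\Phi\|\,|\theta|(|\theta|+|x-y|)\big),\\ \mathbb E\zeta(x,y,\theta;\xi)^2&=V(x,y)+\nu|\theta|\mathcal J(h^2)(x)+O\big(|\theta|(|\theta|+|x-y|)\big).\end{aligned} \tag{7}$$
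To see this, split according to the number of inversions.

- With no inversion, Lemma 1(ii) moves the second weight, and $\zeta$, by at most $C|\xi||\theta|$. Since $|\zeta(x,y,0;\xi)|\le C|\xi||x-y|$, the resulting change is within the stated error.
- Exactly one inversion has probability $\nu|\theta|+O(\theta^2)$. The updated pair is then, up to order, within $C|\xi|(|\theta|+|x-y|)$ of the pair $(x^0,y^0)$ formed from the other points. Likewise $\zeta$ is that close to $\pm h(x^0,y^0)$. The other points are Poisson up to an error $O(|\theta|)$ in total variation. The terms at $\theta=0$ contribute $O(|\theta||x-y|^2)$ on this event.
- Two or more inversions contribute $O(\theta^2)$.

This proves (7).

Write $\Sigma_k(\Phi)=\sum_i\Phi(w_{k,i},\tilde w_{k,i})$. By Lemma 2(ii), Lemma 3 and (7),
$$\Sigma_k(\Phi)=\Sigma_{k-1}(Q_0\Phi)+\nu|Y_k|\,\pi(\mathcal J\Phi)+\|\Phi\|\,O\big(\ell\sqrt{Z_k}+Z_k^2/m\big).$$
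Iterate this $\lfloor\ell\rfloor$ times, starting with $\Phi=V$. Over that many cycles $\sqrt Z$ changes by at most $C\ell^2$. So $k>\ell$, and $|Y|$ changes by a factor $1+o(1)$. The errors are geometrically summable and total $o(Z_k)$. Hence (6) equals
$$\nu|Y_k|\Big(\pi(\mathcal J(h^2))+\sum_{j\ge0}\pi(\mathcal JQ_0^jV)+o(1)\Big).$$
Finally, telescoping gives $R=h(x^0,y^0)+\sum_{j\ge1}\zeta(x^{j-1},y^{j-1},0;\xi^j)$. These terms are orthogonal, so the expression in parentheses is $\mathbb ER^2+o(1)$. ∎

We also need a lower bound that holds at every scale. Put
$$M_k=1+|Y_k|+D_k,\qquad\omega_k=\min\{1,|Y_{k+1}|/M_k\}.$$
Let $\mathcal G_k$ be the history up to $u_0=\min(t_{k+1},\tilde t_{k+1})$. Because of the delay $\tau_0>|\theta_{k+1}|$, both output times are determined by $\mathcal G_k$. The input after $u_0$ is fresh.

By Lemma 2(iv), at least $cm$ synapses have $|\delta_i|\le\gamma$ and no input in $[u_0-\tau,u_0]$. Call these synapses *available*. Given $\mathcal G_k$, each of them independently has a clean inversion with probability at least $c|\theta_{k+1}|$, and has no input within either window with probability at least $c$.

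**Lemma 7.** $B_k\ge c\,\mathbb E[\omega_k\mid\mathcal F_k]$. *In particular, $B_k\ge c$ when $|Y_k|>\ell^3$.*

*Proof.* All expectations in this proof are given $\mathcal G_k$. The increment $\Delta=X'-X$ is a constant plus a sum of independent bounded variables. A clean inversion changes $h(w_i,\tilde w_i)$ by at least $2\gamma\kappa b$, while empty windows leave it unchanged. The available synapses therefore give $s^2:=\mathbb E\Delta^2\ge c|Y'|$.

Independence also gives $\mathbb E\Delta^4\le C(s^2+s^4)$, so $\mathbb E|\Delta|^3\le Cs^2(1+s)$. By the Cauchy–Schwarz inequality,
$$\mathbb E\frac{\Delta^2}{M+|\Delta|}\ge\frac{s^4}{Ms^2+\mathbb E|\Delta|^3}\ge\frac{cs^2}{M+s}\ge c\,\omega_k .$$
Since $1+|X|\le CM$, the integrand defining $B_k$ is at least $c\Delta^2/(M+|\Delta|)$. The last assertion follows from Lemma 3. ∎

### 3.3. Escape from small perturbations

We now show that the copies cannot spend much time extremely close together. The first step is a nonlinear form of the positivity observed in [13].

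Choose a compact interval $\mathcal I\subset(\tau_0,\tau)$ on which $P>0$. Let $p_0=\min\{1,K_+(3\tau/4)\}$, and choose a compact interval $\mathcal I'\subset(0,\tau)$ on which $K_-<p_0$. Both intervals have positive length. Call a synapse *responsive* in cycle $k$ if it has

- an input in $t_k+[-\tau/2,-\tau/4]$;
- exactly one input in $t_k+(-\tau/4,r/2)$, lying in $t_k+\mathcal I'$;
- an input in $t_k+T_*-\mathcal I$.

These conditions concern disjoint intervals. By Lemma 2(iv), overwhelmingly every cycle has at least $cm$ responsive synapses.

**Lemma 8.** *There is $\Lambda>0$ with the following property for large $m$. Suppose that cycle $k$ has at least $cm$ responsive synapses. Let two trajectories with the same input enter it with weights $w^1\ge w^2$ and fire at times $u^1<u^2$ within $m^{-1/2}$ of $t_k$. Suppose that $(u^1,u^2]$ contains no input, and that both trajectories satisfy (2) in the following step. Then the updated weights are still ordered, and the next output times satisfy $v^2-v^1\ge e^\Lambda(u^2-u^1)$.*

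*Proof.* The order is preserved by Lemma 1. At a responsive synapse both weights are at least $p_0$ after potentiation. So the single depression does not reach the floor, and its factor $1-\alpha_-+\alpha_-w$ is at least $p_0$. The updated weights there differ by at least $p_0c_0(u^2-u^1)$, whether or not they met the ceiling.

A responsive synapse also has $S_i(v^2)\ge c$. Hence the updated input potentials satisfy $I_1(v^2)-I_2(v^2)\ge c(u^2-u^1)$. The threshold equations give
$$\Gamma_1(v^2)-\Gamma_1(v^1)=u^2-u^1+G(I_2(v^2))-G(I_1(v^2))\ge(1+c)(u^2-u^1).$$
By (2), $\Gamma_1'=1+o(1)$. ∎

Call a cycle *small* if $Z_k\le\ell^5$. Call a run of $n$ consecutive cycles *quiet* if all are small and fewer than $\Lambda n/(40\log\log m)$ contain an inversion.

**Lemma 9.** *Fix the input, the reference trajectory and the weights with which the perturbed copy enters cycle $k$. Regard $\tilde t_k$ as a free parameter. Let $\mathcal A$ be the set of its values for which cycles $k,\dots,k+n-1$ form a quiet run in which (2), the responsive counts and the Poisson facts all hold. For $n\ge\ell$ and large $m$, the set $\mathcal A$ has Lebesgue measure at most $e^{-\Lambda n/2}$.*

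*Proof.* Let $z_j$ be the signed number of input spikes between $\tilde t_j$ and $t_j$. Then $|z_j|\le\ell^6$, and the proportion of nonzero $z_j$ is at most $\Lambda/(40\log\log m)$. So the number of possible sequences $(z_j)$ is at most $\exp((18\Lambda/40+o(1))n)$.

If two parameters give the same sequence, no input lies between their output spikes in any cycle of the run. By Lemma 8, these parameters differ by at most $2m^{-1/2}e^{-\Lambda(n-1)}$. Multiply the two bounds. ∎

Since $\varepsilon\ge e^{-m}$, Lemma 9 shows that overwhelmingly the first $C_3m$ cycles are not quiet, where $C_3=\lceil4/\Lambda\rceil$. At later times we need fresh randomness in $\tilde t_k$ given $t_k$. The shared amplitudes supply it.

Call cycle $k$ a *kick* if cycle $k-1$ is small and there are two synapses $i,j$ with
$$|\delta_{k-1,i}|\ge\gamma,\qquad w_{k-1,j}\ge\mu_*/2,\qquad|\delta_{k-1,j}|\le m^{-1/2},$$
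each of which receives an input in $t_{k-1}+T_*-\mathcal I$.

**Lemma 10.** *Let $n=\lceil\ell\rceil$. Overwhelmingly:*

*(i) no kick is the first cycle of a quiet run of length $n$;*

*(ii) in the sequence of small cycles that contain an inversion, among any $\lceil\log^2m\rceil$ successive terms at least one is immediately followed by a kick.*

*Proof.* (i) Given $\mathcal F_{k-1}$, the occurrence of a kick depends only on input times. Select its two inputs $(s_1,q_1)$ and $(s_2,q_2)$ by a rule that depends only on those times. Condition on $\mathcal F_{k-1}$, on all input times and on all other amplitudes. The pair $(q_1,q_2)$ still has a bounded density. We need only consider values for which (2) holds in both copies.

The two threshold equations for $(u,\tilde u)=(t_k,\tilde t_k)$ are linear in $(q_1,q_2)$, with matrix
$$\frac1m\begin{pmatrix}w_iP(u-s_1)&w_jP(u-s_2)\\ \tilde w_iP(\tilde u-s_1)&\tilde w_jP(\tilde u-s_2)\end{pmatrix}.$$
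For $u,\tilde u=t_{k-1}+T_*+o(1)$, its determinant is
$$m^{-2}\big(P(u-s_1)P(u-s_2)(w_i\delta_j-w_j\delta_i)+o(1)\big),$$
which has absolute value at least $cm^{-2}$. Thus $(q_1,q_2)$ is a $C^1$ function of $(u,\tilde u)$. Under (2) the slopes at threshold are bounded, so the Jacobian of this function is at most $Cm^2$.

Changing the two amplitudes changes the potential by $O(1/m)$, and the slope at threshold is bounded below. So $u$ ranges over an interval of length $O(1/m)$.

Amplitudes do not enter the weight updates, and the potentials of the two selected inputs expire before the next possible output. Hence the future depends on $(q_1,q_2)$ only through $(u,\tilde u)$. Apart from negligible events, a quiet run requires $\tilde u\in\mathcal A(u)$, the set of Lemma 9. By the change of variables, this has probability at most $Cm^2\cdot m^{-1}e^{-\Lambda n/2}$, which is negligible.

(ii) Given $\mathcal G_{k-1}$, cycle $k$ contains an inversion with probability at most $\min\{1,\nu|Y_k|\}$. The available synapses produce a clean inversion with probability at least $c\min\{1,|Y_k|\}$. So, given also that there is an inversion, some synapse ends with $|\delta_{k,i}|\ge\gamma$ with probability at least $c$.

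In a small cycle $D\le C\ell^5$, so at least $cm$ synapses qualify as $j$. Cycle $k+1$ is then a kick with probability at least $c$, and this outcome is known in $\mathcal G_k$. Successive conditioning bounds the probability of $\log^2m$ failures in a row by $(1-c)^{\log^2m}$. A union bound finishes the proof. ∎

Fix $u>0$, and let $n_*=\min\{\mathcal T,\lfloor um\log m\rfloor\}$. At $n=n_*$, the error term in (5) is $o(m)$.

**Lemma 11.** $\mathbb E\,\#\{k<n_*:|Y_k|\le\ell^3\}\le Cm(\log\log m)^3$.

*Proof. Step 1: few small cycles contain an inversion.* Apply (5) with $f''(x)=1_{\{|x|\le\ell^7\}}/(1+|x|)$. Then $f(X_{n_*})\le Cm\log\log m$ and $B_k(f)\ge0$. Also $B_k(f)=B_k$ when $M_k<\ell^6$. By Lemma 7,
$$\mathbb E\sum_{k<n_*}\omega_k1_{\{M_k<\ell^6\}}\le Cm\log\log m. \tag{8}$$

Apply Lemma 1(i) at the earlier output time, where $\lambda$ depends only on fresh input. Use Lemma 1(ii) for the shift to the later time, and count each inversion at cost one. This gives
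$$\mathbb E[M_{k+1}\mid\mathcal G_k]\le M_k-(1-\rho)(M_k-1)+C|Y_{k+1}|.$$
The function $\psi(M)=\log\min\{M,\ell^6\}$ is concave and nondecreasing, with values in $[0,18\log\log m]$. Use Jensen's inequality when $\omega_k<1$, and the bound on $\psi$ when $\omega_k=1$. We obtain
$$\mathbb E[\psi(M_{k+1})-\psi(M_k)\mid\mathcal G_k]\le1_{\{M_k<\ell^6\}}\big(-c1_{\{M_k\ge2\}}+C\omega_k\log\log m\big).$$
Summing and using (8), we find that the expected number of $k<n_*$ with $2\le M_k<\ell^6$ is at most $Cm(\log\log m)^2$.

When $M_k<2$, cycle $k+1$ contains an inversion with conditional probability at most $C\omega_k$, and (8) applies again. If cycle $k+1$ is small, then $M_k<\ell^6$. Hence the expected number of small cycles up to $n_*$ that contain an inversion is at most $Cm(\log\log m)^2$.

*Step 2: such cycles occur near every $k$ being counted.* Let $n=\lceil\ell\rceil$, and suppose that $C_3m<k<n_*-n$ and $|Y_k|\le\ell^3$. By Lemma 3, all cycles within distance $n$ of $k$ have $Z\le C\ell^4$, so they are small.

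Consider the maximal run of small cycles ending at $k$. It contains a kick, by Lemma 10(ii) and one of the following observations.

- If the run starts at cycle $0$, its first $C_3m$ cycles are not quiet.
- Otherwise it starts with $Z\ge\ell^5/2$. Its first $n$ cycles then have $|Y|\ge\ell^5/4$, and all contain inversions.

Let $k_1\le k$ be the last kick in the run. If $k_1\le k-n$, the two parts of Lemma 10 give another kick in $(k_1,k_1+n]$, a contradiction. So $k_1>k-n$. By Lemma 10(i), at least $cn/\log\log m$ small cycles within distance $n$ of $k$ contain inversions.

Each such cycle is counted for at most $2n+1$ values of $k$. The lemma now follows from Step 1. ∎

### 3.4. The law of the separation time

*Proof of Theorem 1.* Put $L_k=\log Z_k/\log m$. For a continuous $\chi:[0,\infty)\to[-1,1]$, let $f_\chi$ be the even function with $f_\chi(0)=0$ and
$$f_\chi''(x)=\frac1{1+|x|}\,\chi\Big(\frac{\log(1+|x|)}{\log m}\Big).$$
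By (4) and direct integration, uniformly in $k$ and in $|x|\le Cm$,
$$B_k(f_\chi)=(\chi(L_k)+o(1))B_k,\qquad f_\chi(x)=\Big(|x|\int_0^1\chi+o(m)\Big)\log m. \tag{9}$$

Call $k$ an *edge* cycle if $L_k\notin[\eta,1-\eta]$. Choose $\chi\ge0$ equal to $1$ outside $(\eta,1-\eta)$, with $\int_0^1\chi\le3\eta$. Equations (5) and (9) bound the expected sum of $B_k$ over edge cycles. Lemmas 7 and 11 then bound the number of these cycles. Together,
$$\mathbb E\sum_{k<n_*,\ k\text{ edge}}(1+B_k)\le(C\eta+o(1))\,m\log m. \tag{10}$$
Lemma 6 covers the remaining cycles. Since $\eta$ is arbitrary,
$$\mathbb E\sum_{k<n_*}|B_k-\sigma^2/2|=o(m\log m). \tag{11}$$

*Part (a).* Let $T_m=\mathcal T/(m\log m)$. By Lemma 3 and (4), $|X_{\mathcal T}|=(\Theta+o(1))m$. Take $\chi=1$ in (5) and use (9) and (11):
$$\Theta\,\mathbb P(T_m\le u)+\frac1m\mathbb E\big[|X_{\lfloor um\log m\rfloor}|;\,T_m>u\big]=\frac{\sigma^2}2\,\mathbb E\min(T_m,u)+o(1).$$
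Outside edge cycles $|X_k|=o(m)$. So by (10), the integral of the second term over any bounded range of $u$ tends to zero.

Let $H$ be the distribution function of any subsequential limit of $T_m$ in $[0,\infty]$. Integrate the last display and use bounded convergence. This shows that
$$\Theta H(u)=\frac{\sigma^2}2\int_0^u(1-H(v))\,dv$$
for almost every $u$, and hence for every $u$ by right continuity. The only solution is $H(u)=1-e^{-\sigma^2u/(2\Theta)}$. Finally, Lemma 3 gives $d_{\mathcal T}\ge c_1\Theta-o(1)$.

*Part (b).* Suppose first that $\chi$ has integral zero and support in $[\eta,1-\eta]$. Then $f_\chi'(x)=0$ for $|x|\ge m^{1-\eta}$, and $f_\chi=o(m)$. The martingale in (5) has increments at most $C\ell^2m^{(1-\eta)/2}$, so $\mathbb E\mathcal M_{n_*}^2=o(m^2)$. By (5), (9) and (11),
$$\sum_{k<n_*}\chi(L_k)=o(m\log m)\quad\text{in probability}.$$
For a general continuous $\chi$, the function $\chi-\int_0^1\chi$ agrees on $[2\eta,1-2\eta]$ with a bounded multiple of a function of this kind. The bound does not depend on $\eta$, and (10) controls the remaining cycles.

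By (a), $T_m$ and $1/T_m$ are tight. Therefore the empirical law of $(L_k)_{k<\mathcal T}$ converges in probability to the uniform law on $[0,1]$. Outside edge cycles, Lemma 3 gives $\log d_k/\log m=L_k-1+o(1)$. This proves (b).

*Part (c).* Before the first inversion, the Poisson facts give $|\theta_k|\le\ell/m$. Apply Lemma 8 repeatedly to the two copies, which enter cycle $0$ with equal weights. ∎

### 3.5. Continuous windows

*Proof of Theorem 2.* Put
$$W^*=\sum_{n\ge0}\rho^{-n/2}\Big|\sum_i\big(\phi_n(\tilde w_i)-\phi_n(w_i)\big)\Big|.$$
We show by induction that, overwhelmingly,
$$\max_i|\delta_i|\le\ell^2|\theta|,\qquad W^*\le\ell^4\sqrt m\,|\theta|. \tag{12}$$

Assume (12) up to the present cycle. Lemma 2(i), applied to $\delta/(\ell^2|\theta|)$, gives $|\sum\delta_iS_i(t')|\le C\ell^4\sqrt m|\theta|$. So (3) yields
$$|\theta'-\theta|\le C\ell^4|\theta|/\sqrt m. \tag{13}$$

By Lemma 1, $|\delta_i'|\le\lambda(N_i-t')|\delta_i|+C|\theta'|\log^2m$. The factors $\lambda$ use fresh input after the stopping times $t_k$. So, overwhelmingly, every synapse has $\lambda=\frac12$ at least once in every $\lceil\log^2m\rceil$ cycles. By (13), $|\theta|$ changes by a factor $1+o(1)$ over such a stretch. Summing a geometric series gives $|\delta_i'|\le C|\theta'|\log^4m\le\ell^2|\theta'|$.

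For the second bound, let $\vartheta$ range over the grid $\{\theta(1+j/m):|j|\le m\}$. For independent Poisson trains $\xi_i$, consider the independent variables
$$\phi_n(F(\tilde w_i,\xi_i+\vartheta))-\phi_n(F(w_i,\xi_i)).$$
They have means $\phi_{n+1}(\tilde w_i)-\phi_{n+1}(w_i)$ and are bounded by $C\rho^n(\ell^2+|\xi_i|)|\theta|$. By Bernstein's inequality, overwhelmingly their sum is within $\rho^n\ell^3\sqrt m|\theta|$ of its mean, for all $n\le m$ and all grid points.

Lemma 4 transfers this event to $\xi_i=N_i-t'$. Rounding $\theta'$ to the grid costs $C\rho^n|\theta|$. The terms with $n>m$ contribute $o(|\theta|)$ to the new value of $W^*$. Thus
$$(W^*)'\le\sqrt\rho\,W^*+C\ell^3\sqrt m\,|\theta|,$$
which closes the induction. The same estimates, started from equal weights, give (12) in cycle $0$. Iterating (13) proves the theorem. ∎

## 4. Discussion

Under (H1) and (H2), with a jump window and many synapses, one displaced spike does lead to different learned weights, as [13] proposed. The limiting law of the waiting time is the same for all initial displacements between $e^{-m}$ and $1/m$. The linear instability prevents the copies from merging, and the random reversals of spike order determine how long they take to separate. The instability rate $\Lambda$ does not appear in the limit.

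Ceiling and floor events do not restore stability in this regime. They erase weight differences, but they do not erase the lag between the spike trains, and the lag rebuilds those differences in the next cycle. Smoothing the window over any fixed width around zero does remove the instability, in the sense that the growth rate per spike becomes at most $m^{-1/2+o(1)}$.

The results are asymptotic in $m$, and the constants are not uniform in the learning rate or the smoothing width. The density of the amplitudes is used only in Lemma 10. We have not treated fluctuation-driven firing, overlapping windows, discontinuous windows outside the monotone class, or the motion after time $\mathcal T$. In particular, the theorems do not apply literally to the simulation in [13].
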